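\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Recovery of bilevel causal signals below their rate of innovation
using slowly decaying sampling kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilevel causal signals with maximal local rate of innovation $R$ are known to be
determined by their samples $x*h(nT)$, $n\ge1$, when the causal kernel $h$ is
positive on $(0,T)$ and $R\le\tau:=1/T$. We ask whether the condition $R\le\tau$ is
necessary. We prove that it is for every such kernel of finite energy, but not in
general. For each $0<\beta<1/4$ we construct a positive causal kernel, decaying like
$t^{-\beta}$, whose samples determine every bilevel causal signal with $R<2\tau$,
even among all causal signals with values in $[0,1]$. For this strong form of
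uniqueness both constants are sharp: no bounded causal kernel covers all
$R\le2\tau$, and no causal kernel bounded by $C(1+t)^{-\beta}$ with $\beta>1/4$
covers all $R<2\tau$. Finally, below any positive nonincreasing envelope of infinite
energy there is a positive causal kernel that recovers randomly jittered bilevel
signals with known mean almost surely, whatever their rate. The recovery results use
infinitely many noiseless samples.
\end{abstract}

\section{Introduction}

Fix a sampling period $T>0$ and write $\tau=1/T$. A \emph{bilevel causal signal} is
a function
\begin{equation}\label{signal}
x=\sum_{i=1}^N\chi_{[t_{2i-1},t_{2i})},\qquad 0\le t_1<t_2<\cdots,\quad
0\le N\le\infty .
\end{equation}
Its \emph{maximal local rate of innovation} and its \emph{upper average rate} are
\[
R(x)=\sup_i\frac1{t_{i+1}-t_i},\qquad
\bar R(x)=\limsup_{L\to\infty}\ \sup_{t\ge0}\frac{\#\{i:\ t\le t_i<t+L\}}{L},
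\]
with $R(0)=0$. The signal is observed through the samples
\begin{equation}\label{samples}
x*h(nT)=\int_0^{nT}x(t)h(nT-t)\,dt,\qquad n\ge1,
\end{equation}
where the kernel $h$ is real, locally integrable and causal (zero for $t<0$).
Signals that agree almost everywhere are identified. We call $x$ \emph{strongly
determined} if no other measurable causal signal with values in $[0,1]$ has the same
samples.

Vetterli, Marziliano and Blu \cite{vmb} recovered bilevel signals with $R(x)\le\tau$
using the box kernel. Ramesh, Atallah and Sun \cite[Theorem 1]{ras} proved that the
samples (\ref{samples}) distinguish all bilevel causal signals with $R(x)\le\tau$
from one another as soon as the causal kernel $h$ is positive on $(0,T)$. Their
theorem puts no condition on the tail of $h$, which their algorithm simply
subtracts. This suggests a question that, to our knowledge, has not been considered.
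\emph{Can a well chosen tail make up for a sampling rate below the rate of
innovation?}

The known converse theorems do not answer it. Michaeli and Eldar
\cite[Proposition 1]{me} showed that stable recovery of $K$ parameters requires $K$
samples. Gutman and \'Spiewak \cite{gs} proved a converse with arbitrary decoders for
a class of mixing processes measured in finite blocks by Gaussian matrices. Both
compare finitely many unknowns with finitely many measurements, whereas in
(\ref{samples}) each transition may enter infinitely many samples. In the other
direction, binary sequences on a known grid can be identified from arbitrarily
undersampled outputs of a recursive filter \cite{shkp}, but there the unknowns are
discrete. Closer in spirit is the theorem of Atzmon and Olevskii \cite{ao} that, for
$2<p<\infty$, the integer translates of a suitable function span $L^p(\mathbb R)$.
By duality it is a uniqueness theorem for signals in $L^{p/(p-1)}$, and it does not
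cover signals that keep switching at a positive rate.

In this note we show that the answer depends on the decay of the kernel. For
$0<\beta<1/4$ there is a positive kernel of size $t^{-\beta}$ that strongly
determines every bilevel causal signal with $R(x)<2\tau$, see Theorem
\ref{half.tm}. For strong determination by bounded kernels, neither the factor $2$
nor the exponent $1/4$ can be increased, see Theorem \ref{sharp.tm}. If a kernel of
\cite{ras} has finite energy, then its condition $R\le\tau$ is necessary, even for
uniqueness among bilevel signals and even for almost sure recovery, see Theorem
\ref{finite.tm}. For almost sure recovery, finite energy is the exact borderline
among monotone decay conditions, see Theorem \ref{infinite.tm}.

In all proofs we rescale time so that $T=1$. We write $(F)_k$ for the $k$-th
coefficient of a power series $F$, and
\[
\|F\|_r^2=\sum_{k\ge0}|(F)_k|^2r^{2k}
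=\frac1{2\pi}\int_0^{2\pi}|F(re^{i\omega})|^2\,d\omega .
\]
The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{Recovery above half the rate of innovation}

In this section we construct a decaying kernel that goes beyond the rate of
innovation for all signals at once, and we describe a recovery procedure.

\begin{theorem}\label{half.tm}
Let $0<\beta<1/4$. There is a continuous causal kernel $h$, positive on $(0,\infty)$
and satisfying $ct^{-\beta}\le h(t)\le Ct^{-\beta}$ for $t\ge T$, for which every
bilevel causal signal $x$ with $R(x)<2\tau$ is strongly determined.
\end{theorem}

We need two lemmas. The first counts sign changes, as in the variation diminishing
property of B-splines and in Mao's convex relaxation for binary functions
\cite{mao}. Put $\Lambda(t)=\max(1-|t|,0)$.

\begin{lemma}\label{sign.lem}
Let $x$ be a bilevel causal signal with $R:=R(x)<2$, let $\tilde x$ be a measurable
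causal signal with values in $[0,1]$, and set $d=x-\tilde x$. Define
\[
d_l=\int d(t)\Lambda(2t-l)\,dt,\qquad u_k=d_{2k+1}+d_{2k},\qquad
v_k=d_{2k+1}-d_{2k},
\]
and $U=\sum_{k\ge0}u_kz^k$, $V=\sum_{k\ge0}v_kz^k$. Then there is a constant $C_R$
such that
\begin{equation}\label{nonconc}
\|V\|_r\le C_R\big(\|(1-z)V\|_r+\|U\|_r\big),\qquad 1/2\le r<1 .
\end{equation}
Moreover, $U=V=0$ implies $d=0$.
\end{lemma}

\begin{proof}
We have $d\ge0$ where $x=1$ and $d\le0$ where $x=0$. Put $S(t)=\int_0^td$. Suppose
that $S$ has $n$ consecutive nonzero increments of alternating sign within an
interval of length $\ell$. Then $x$ has at least $n-1$ transitions there, and so
\begin{equation}\label{count}
n-2\le R\ell .
\end{equation}
For $l\ge-1$ choose $s_l\in(l/2,(l+1)/2)$ at which $S$ equals its mean over that
interval. Integration by parts gives $d_l=S(s_l)-S(s_{l-1})$.

Fix an integer $L$ with $2L-2>R(L+1/2)$. By (\ref{count}), no $2L$ consecutive
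numbers $d_l$ alternate strictly in sign. It follows that
\[
|v_k|\le\sum_{j=1}^{L-1}|v_{k+j}-v_{k+j-1}|+\sum_{j=0}^{L-1}|u_{k+j}|,\qquad k\ge0 .
\]
Indeed, otherwise $\operatorname{sgn}(v_k)v_{k+j}>|u_{k+j}|$ for $0\le j<L$, and
$d_{2k},\dots,d_{2k+2L-1}$ alternate strictly. Multiplying by $r^k$ and taking
$\ell^2$ norms gives (\ref{nonconc}) with $C_R=2^L$.

If $U=V=0$, then $S$ has mean zero on every interval $[l/2,(l+1)/2]$, so on each of
them it vanishes identically or takes both signs. Suppose that $S\ne0$, and take a
maximal run of consecutive intervals of the second kind. By continuity $S$ vanishes
at each finite endpoint of the run. The first $n$ intervals of the run contain $n+1$
points at which $S$ alternates in sign. Adding the left endpoint gives $n+1$
alternating increments, so $n-1\le Rn/2$. Hence the run is finite. If it has $n$
intervals, adding the right endpoint as well gives $n\le Rn/2$, a contradiction.
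\end{proof}

The second lemma is a standard boundary uniqueness statement.

\begin{lemma}\label{boundary.lem}
Let $U=\sum_{k\ge0}u_kz^k$ have bounded coefficients. If
$\int_I|U(r_je^{i\omega})|^2d\omega\to0$ for an interval $I$ of positive length and
a sequence $r_j\uparrow1$, then $U=0$.
\end{lemma}

\begin{proof}
Fix $k_0$. Take a smooth function $\varphi$ on the circle, supported close to
$\omega=0$, with $\hat\varphi(k_0)\ne0$. The function
$\sum_ku_k\hat\varphi(k)z^k$ is continuous on the closed disc, and on each circle
$|z|=r$ it is the convolution of $U$ with $\varphi$. So it vanishes on an arc of the
unit circle, and hence identically. Thus $u_{k_0}=0$.
\end{proof}

We also use flat Littlewood polynomials \cite[Theorem 1.1]{flat}: there are absolute
constants $\Delta_1,\Delta_2>0$ such that for every $M\ge2$ some polynomial $P$ of
degree $M$ with coefficients $\pm1$ satisfies
\begin{equation}\label{flat}
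\Delta_1\sqrt M\le|P(z)|\le\Delta_2\sqrt M,\qquad |z|=1 .
\end{equation}

The kernel in Theorem \ref{half.tm} contains pairs of bursts. The first burst of a
pair has low frequency. By (\ref{nonconc}), it forces the difference of two signals
with equal samples to carry much energy at other frequencies too. The second burst
amplifies this energy beyond what a bounded signal can carry.

\begin{proof}[Proof of Theorem \ref{half.tm}]
\textbf{Step 1: The kernel.}
Put $\epsilon=(1-4\beta)/10$, $w_k=(k+1)^{-\beta}$ and $W=\sum_{k\ge0}w_kz^k$. Since
$w_k$ decreases, $|(1-z)W(z)|\le2$ for $|z|<1$. Let $(\theta_j)_{j\ge1}$ run through
the numbers $1,1/2,1/3,\dots$, taking each of them infinitely often. For integers
$M_j\ge3$ set
\[
K_j=\lceil M_j^{1+\epsilon}\rceil,\quad K_j'=\lceil M_j^{1+2\epsilon}\rceil,\quad
n_j=\lceil8\theta_j^{-2}\log M_j\rceil,\quad \eta_j=\tfrac18(4K_j')^{-\beta}.
\]
Choose the $M_j$ so large that $n_j\le M_j$ and $M_{j+1}\ge\exp(3K_j')$. Let $P_j$
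be a polynomial of degree $M_j$ as in (\ref{flat}), and define
\begin{align*}
F(z)&=\sum_{k\ge0}f_kz^k
=W(z)+\sum_{j\ge1}\eta_jz^{K_j}P_j(z)\Big(\frac{1+z}2\Big)^{n_j},\\
G(z)&=\sum_{k\ge0}g_kz^k=g_0+\sum_{j\ge1}\eta_jz^{K_j'}P_j(z).
\end{align*}
The $j$-th terms involve only powers $z^k$ with $M_j\le k\le3K_j'$, and their
coefficients have modulus at most $\eta_j$. These ranges are disjoint, so
$|f_k-w_k|\le w_k/8$ and $|g_k|\le w_k/8$, provided that $0<g_0<1/8$. As $F$ has at
most countably many zeros in the unit disc, we can choose such a $g_0$ for which $F$
and $G$ have no common zero there. Let
\[
h(t)=\sum_{k\ge0}\big[(f_k+g_k)\Lambda(2t-2k-1)+(f_k-g_k)\Lambda(2t-2k-2)\big].
\]
This linear spline is causal, is positive on $(0,\infty)$ and has the required size.

\textbf{Step 2: Estimates on two circles.}
Fix $\theta\in\{1,1/2,\dots\}$ and let $j\to\infty$ with $\theta_j=\theta$. We drop
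the index $j$ and allow constants to depend on $\theta$. Put
\[
r=e^{-1/K},\quad r'=e^{-1/K'},\quad \gamma=M^{1/2-\beta-\epsilon},\quad
I=[\epsilon\theta^2/40,\ \epsilon\theta^2/20].
\]
Note that $\gamma M^{-\epsilon}\ge M^{1/4}$. We claim that for large $j$,
\begin{align}
|G(z)|&\ge c\gamma, &&|z|=r',\label{e1}\\
|G(z)|&\le C\log M, &&|z|=r,\label{e2}\\
|(1-z)F(z)|&\le\theta|F(z)|+C\log M, &&|z|=r,\label{e3}\\
|F(re^{i\omega})|&\ge c\gamma M^{-\epsilon}, &&\omega\in I.\label{e4}
\end{align}
On $|z|\le r'$, the terms of index less than $j$ contribute at most
$3K_{j-1}'\le\log M$ to $F$ and to $G$. The terms of index greater than $j$
contribute at most $\sum_{k\ge\exp(3K')}e^{-k/K'}\le C$. By Bernstein's inequality
$|P'|\le\Delta_2M^{3/2}$ on the unit disc. Together with (\ref{flat}) and $M/K\to0$,
this gives $\eta|P(z)|\ge c\eta\sqrt M\ge c\gamma$ for $r\le|z|\le1$, and
(\ref{e1}) follows. Estimate (\ref{e2}) holds because $(M+1)e^{-K'/K}\to0$.

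Estimate (\ref{e3}) is trivial if $|1-z|\le\theta$. If $|1-z|>\theta$, then
$|(1+z)/2|^{n}\le(1-\theta^2/4)^{n/2}\le1/M$, and (\ref{e3}) follows from the bound
on $(1-z)W$. Finally, let $z=re^{i\omega}$ with $\omega\in I$. Then $|W(z)|\le C$,
$|1-z|\le\epsilon\theta^2/9$ and $n\le9\theta^{-2}\log M$. Hence
$|(1+z)/2|^n\ge e^{-n|1-z|}\ge M^{-\epsilon}$, which gives (\ref{e4}).

\textbf{Step 3: Uniqueness.}
Let $x$ and $\tilde x$ be as in Lemma \ref{sign.lem} and have the same samples. By
the definition of $h$,
\[
0=\sum_{k\ge0}d*h(k+1)\,z^k=FU+GV,\qquad |z|<1 .
\]
Since $F$ and $G$ have no common zero, $V=QF$ and $U=-QG$ for a function $Q$
analytic in the unit disc. Apply Step 2 with $\theta\le1/(2C_R)$. As $|u_k|\le1$,
estimate (\ref{e1}) gives
\[
\|Q\|_r\le\|Q\|_{r'}\le C\gamma^{-1}\|U\|_{r'}\le C\gamma^{-1}\sqrt{K'}.
\]
By (\ref{nonconc}), (\ref{e2}) and (\ref{e3}), we have
$\|V\|_r\le\frac12\|V\|_r+C(\log M)\|Q\|_r$. Therefore
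\[
\|V\|_r\le C\gamma^{-1}\sqrt{K'}\log M .
\]
On the arc $re^{iI}$, estimates (\ref{e2}) and (\ref{e4}) give
$|U|=|GV/F|\le C\gamma^{-1}M^\epsilon(\log M)|V|$. Hence
\[
\Big(\int_I|U(re^{i\omega})|^2d\omega\Big)^{1/2}
\le C\frac{M^\epsilon\sqrt{K'}}{\gamma^2}\log^2M
\le CM^{2\beta-1/2+4\epsilon}\log^2M=CM^{-\epsilon}\log^2M\longrightarrow0 .
\]
By Lemma \ref{boundary.lem}, $U=0$. Then $GV=0$, so $V=0$, and $\tilde x=x$ by Lemma
\ref{sign.lem}.
\end{proof}

Strong determination leads to a convex recovery method.

\smallskip
\textbf{Recovery Procedure}:
\begin{quote}
For $n=1,2,\dots$, choose any measurable causal signal $x_n$ with $0\le x_n\le1$
that reproduces the first $n$ samples of $x$.
\end{quote}

If $x$ is strongly determined, then $x_n\to x$ in $L^1(0,b)$ for every $b>0$.
Indeed, every weak$^*$ limit point of $(x_n)$ in $L^\infty$ takes values in $[0,1]$
and has the same samples as $x$, so it equals $x$. Therefore
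$\int_0^b|x-x_n|=\int_0^b(2x-1)(x-x_n)\to0$. We do not claim a rate of convergence.

\section{Sharpness of the rate and of the decay}

In this section we show that Theorem \ref{half.tm} fails at $R=2\tau$ and fails for
$\beta>1/4$. The kernel is not assumed to be positive.

\begin{theorem}\label{sharp.tm}
Let $h$ be a bounded causal kernel.
\begin{itemize}
\item[(i)] Some bilevel causal signal $x$ with $R(x)\le2\tau$ is not strongly
determined.
\item[(ii)] If $|h(t)|\le C(1+t)^{-\beta}$ for $t\ge0$, with $\beta>1/4$, then for
every $\rho>\tau$ some bilevel causal signal $x$ with $R(x)<2\tau$ and
$\bar R(x)\le\rho$ is not strongly determined.
\end{itemize}
\end{theorem}

Part (ii) rests on a lemma that produces bounded multiples of a power series whose
coefficients almost alternate in sign.

\begin{lemma}\label{alt.lem}
Let $1/4<\beta<1/2$. There is an integer $D$, depending only on $\beta$, with the
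following property. Let $A\ne0$ and $B$ be real power series with coefficients
$O(k^{-\beta})$, and let $L>2D$ be an integer. Then there is a real power series $Q$
such that $QA$ and $QB$ have bounded coefficients, and $s_k:=(QA)_k$ satisfies
\begin{equation}\label{alt}
\#\{l:\ k-L\le l<k,\ s_ls_{l+1}\ge0\}\le2D\qquad\text{for all large }k .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Parameters.}
Write $\beta=1/4+4\epsilon$. Choose an integer $n\ge2/\epsilon$, put
$\delta=\epsilon/(2n)$, and choose integers $\nu$ and $m$ with $2^{-\nu}\le\epsilon$
and $m\ge2^{\nu+2}/\delta$. Set $D=2m(\nu+2)$. Then $D\ge n$.

There is $\kappa=\kappa(D,L)>0$ such that every nonzero real vector
$(a_0,\dots,a_L)$ with
\begin{equation}\label{near}
\Big|\sum_{i=0}^D\binom Dia_{l-i}\Big|\le\kappa\max_i|a_i|,\qquad D\le l\le L,
\end{equation}
has $a_la_{l+1}\ge0$ for at most $2D$ indices $l$. Otherwise compactness would give
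a nonzero counterexample with $\kappa=0$. It has the form $a_l=(-1)^lq(l)$, where
$q\ne0$ is a polynomial of degree less than $D$. If $a_la_{l+1}\ge0$, then $[l,l+1]$
contains a zero of $q$. Each zero lies in at most two such intervals, a
contradiction.

Fix $0<\theta<1/2$ so small that, whenever $\zeta_1,\dots,\zeta_D$ lie within
distance $3\theta$ of $-1$, the coefficients of $\prod_i(1-\zeta_iz)-(1+z)^D$ have
$\ell^1$ norm at most $\kappa/2$. Below, constants may depend on $A$, $B$ and all
these parameters, but not on $j$ or $k$.

\textbf{Step 2: A random series.}
For $j\ge1$ put $N_j=2^{2^j}$, $K_j=2N_j^\delta$ and $r_j=1-1/K_j$. By Lemma
\ref{boundary.lem} there are points $z_j=r_je^{i\omega_j}$, with
$\pi-2\theta\le\omega_j\le\pi-\theta$, such that $\inf_j|A(z_j)|>0$. Let
\[
p_j(z)=(1-z_jz)(1-\bar z_jz),\qquad \Phi_j=(K_jp_j)^{-m}.
\]
The $k$-th coefficient of $1/p_j$ is $r_j^k\sin((k+1)\omega_j)/\sin\omega_j$. So the
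coefficients of $\Phi_j$ are dominated by those of $C(K_j(1-r_jz))^{-m}$, and
$\sum_k(1+k)|(\Phi_j)_k|\le CK_j$. Since $1+k\le(1+l)(1+k-l)$ for $0\le l\le k$, we
obtain
\begin{equation}\label{coef}
|(\Phi_jA)_k|+|(\Phi_jB)_k|\le CK_j(1+k)^{-\beta}.
\end{equation}
With independent standard normal variables $g_{j,l}$, define
\[
G_j(z)=\sum_{N_j/2\le l<N_{j+1}}l^{-1/4}g_{j,l}z^l,\qquad
Q=\sum_{j\ge1}\Phi_jG_j .
\]
Each $l$ occurs in at most two of the $G_j$. Almost surely, the coefficients of all
the $G_j$ have a common bound.

From now on $k$ is large and $j$ is defined by $N_j\le k<N_{j+1}$. Only the terms
$\Phi_iG_i$ with $i\le j+1$ contribute to coefficients of index at most $k$. For
these terms $K_i\le2k^{2\delta}$, and $K_i\le2k^\delta$ if $i\le j$. By
(\ref{coef}), the centered Gaussian variables $(QA)_k$ and $(QB)_k$ have variance at
most
\[
Ck^{4\delta}\sum_{l=1}^kl^{-1/2}(1+k-l)^{-2\beta}\le Ck^{4\delta+1/2-2\beta}
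\le Ck^{-4\epsilon}.
\]
By the Borel--Cantelli lemma, both sequences are almost surely bounded.

\textbf{Step 3: A lower bound.}
Let $b(z)=\sum_{i<n}b_iz^i$ be real with $\sum_ib_i^2=1$. Keeping only the variables
$g_{j,l}$ with $k/2\le l\le k$, we get
\begin{equation}\label{var}
\operatorname{Var}\Big(\sum_{i<n}b_is_{k-i}\Big)\ge
k^{-1/2}\sum_{0\le l\le k/2}(b\Phi_jA)_l^2 .
\end{equation}
Since $|A'(z)|\le C(1-|z|)^{-2}$, there is $0<c_0\le1/2$ such that on the disc
$|z-z_j|\le c_0K_j^{-2}$ we have $|A|\ge c$. On this disc also
$1-|z|\ge1/(2K_j)$ and $|p_j|\le6/K_j$, so that $|\Phi_j|\ge6^{-m}$. Some Taylor
coefficient of $b$ at $z_j$ has modulus at least $c$. By Cauchy's estimates, the
disc therefore contains a point $\zeta$ with
\[
|(b\Phi_jA)(\zeta)|\ge cK_j^{-2(n-1)}.
\]
By (\ref{coef}), the terms of index $l>k/2$ in the power series of $b\Phi_jA$ at
$\zeta$ sum to at most $CK_j^2e^{-k/(4K_j)}$ in modulus, which is smaller than any
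power of $k$. Since $\sum_l|\zeta|^{2l}\le2K_j$, the Cauchy--Schwarz inequality
shows that the sum on the right of (\ref{var}) is at least
$cK_j^{-4n}\ge ck^{-2\epsilon}$.

Thus all eigenvalues of the covariance matrix of $(s_k,\dots,s_{k-n+1})$ are at
least $ck^{-1/2-2\epsilon}$. The probability that all $n$ entries have modulus less
than $k^{-1/4-2\epsilon}$ is then at most $Ck^{-n\epsilon}\le Ck^{-2}$. So almost
surely
\begin{equation}\label{lower}
\max_{k-L\le l\le k}|s_l|\ge k^{-1/4-2\epsilon}\qquad\text{for all large }k.
\end{equation}

\textbf{Step 4: An approximate recurrence.}
Fix a realization with the three almost sure properties above, and allow constants
to depend on it. The polynomial $\Pi=\prod_{i=j-\nu}^{j+1}p_i^m$ has degree $D$. For
$k-L\le l\le k$ we estimate
\[
(\Pi QA)_l=\sum_{i\le j+1}(\Pi\Phi_iG_iA)_l .
\]
If $j-\nu\le i\le j+1$, then $K_i\ge k^{\delta2^{-\nu-1}}$. So $\Pi\Phi_i$ is a
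polynomial whose coefficients have $\ell^1$ norm at most $CK_i^{-m}\le Ck^{-2}$. The
coefficients of $G_iA$ of index at most $k$ are $O(k)$, so these terms contribute
$O(1/k)$.

The polynomials $G_i$ with $i<j-\nu$ have degree less than
$N_{j-\nu}\le k^\epsilon$, and their coefficients have total $\ell^1$ norm
$O(k^\epsilon)$. By (\ref{coef}), these terms contribute
$O(k^{\epsilon+\delta-\beta})$. As $\delta<\epsilon$, we conclude that
$(\Pi QA)_l=o(k^{-1/4-2\epsilon})$.

For large $j$, the points $z_i,\bar z_i$ that occur in $\Pi$ lie within distance
$3\theta$ of $-1$. By (\ref{lower}) and the choice of $\theta$, the vector
$(s_{k-L},\dots,s_k)$ is nonzero and satisfies (\ref{near}) for all large $k$. This
proves (\ref{alt}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp.tm}]
Let $J_l=[l/2+1/8,\ l/2+3/8]$ for $l\ge0$, and put
\[
A(z)=\sum_{k\ge0}z^k\int_{J_1}h(k+1-t)\,dt,\qquad
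B(z)=\sum_{k\ge0}z^k\int_{J_0}h(k+1-t)\,dt .
\]
If $A=0$, then $x=0$ has the same samples as $\chi_{J_1}$, and both assertions hold.
So assume $A\ne0$. For $d=\sum_{l\ge0}d_l\chi_{J_l}$ we have
\[
\sum_{k\ge0}d*h(k+1)\,z^k=A(z)\sum_{k\ge0}d_{2k+1}z^k+B(z)\sum_{k\ge0}d_{2k}z^k .
\]
Hence all samples of $d$ vanish if $d_{2k}=(QA)_k$ and $d_{2k+1}=-(QB)_k$ for a real
power series $Q$. Put $e_l=1$ if $d_l>0$ and $e_l=0$ otherwise. Suppose that $d$ is
bounded and nonzero, and that a bilevel causal signal $x$ equals $e_l$ on every
$J_l$. Then $x-d/\|d\|_\infty$ takes values in $[0,1]$ and has the same samples as
$x$, so $x$ is not strongly determined.

For (i), take $Q=1$ or $Q=-1$, with the sign chosen so that $e_l=0$ infinitely
often. Then $x=\sum_le_l\chi_{[l/2,(l+1)/2)}$ has the form (\ref{signal}) and
$R(x)\le2$.

For (ii), we may assume $\beta<1/2$. Take $Q$ from Lemma \ref{alt.lem}, with $L>2D$
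and $1+2D/L\le\rho$. Set $e_{-1}=0$, and call $l\ge0$ a \emph{change} if
$e_l\ne e_{l-1}$. If $s_ks_{k+1}<0$, then exactly one of $2k+1$ and $2k+2$ is a
change. By (\ref{alt}), there are infinitely many changes, and for large $k$ at most
$L+2D<2L$ of the indices $2(k-L)+1,\dots,2k$ are changes. In particular, all maximal
runs of consecutive changes have length less than some integer $L_0$.

If the change $l$ is the $i$-th in its run, place a transition of $x$ at
$l/2+i/(8L_0)$. Then $x=e_l$ on $J_l$ for every $l$. Consecutive transitions are at
least $1/2+1/(8L_0)$ apart, so $R(x)<2$. Finally $\bar R(x)\le1+2D/L\le\rho$.
\end{proof}

\section{Sampling kernels with finite and infinite energy}

In this section we first prove the converse of \cite[Theorem 1]{ras} for kernels of
finite energy. We then show that, for almost sure recovery, no weaker monotone decay
condition gives such a converse.

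A \emph{jittered signal} is a random signal (\ref{signal}) with $N=\infty$ whose
transitions are independent and satisfy $|t_i-(i-1/2)\sigma|\le\delta$, where
$0<\delta<\sigma/2$. Each of its realizations has $R(x)\le1/(\sigma-2\delta)$.

\begin{theorem}\label{finite.tm}
Let $h$ be a causal kernel that is positive on $(0,T)$ and satisfies
\begin{equation}\label{energy}
E:=\sum_{k\ge0}\Big(\int_{kT}^{(k+1)T}|h(t)|\,dt\Big)^2<\infty,
\end{equation}
as is the case if $h\in L^p$ for some $1\le p\le2$. Let $R_0>\tau$. Then there is an
uncountable family of bilevel causal signals with $R(x)\le R_0$ that all have the
same samples. Moreover, there is a jittered signal with $R(x)\le R_0$ that no
measurable decoder recovers from its samples with positive probability.
\end{theorem}

\begin{proof}
We treat one transition in each sampling period as noise, and bound the information
that the samples carry about one further transition.

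Choose an odd integer $q$ with $\sigma:=q/(q+1)>1/R_0$. None of the points
$(i-1/2)\sigma$ is an integer. Each block $(kq,(k+1)q)$ contains $q+1$ of them. One
cell $(n-1,n)$ of the block contains two, and each of the other cells contains one.
Choose $\delta>0$ so small that $\sigma-2\delta\ge1/R_0$ and each interval
$I_i=(i-1/2)\sigma+[-\delta,\delta]$ lies in a cell $(n_i-1,n_i)$.

Let $H(t)=\int_0^th$. This function vanishes for $t\le0$ and is strictly increasing
on $[0,1]$. Choose independent $t_i\in I_i$ so that $\xi_i:=H(n_i-t_i)$ is uniformly
distributed on the interval $H(n_i-I_i)$. Then $\xi_i$ determines $t_i$, and the
samples are
\[
y_n=\sum_i(-1)^{i-1}H(n-t_i).
\]
The intervals $n-I_i$ are disjoint and each lies in one cell. Hence
\begin{equation}\label{vary}
\operatorname{Var}(y_n)\le\sum_i\Big(\int_{n-I_i}|h|\Big)^2\le E .
\end{equation}

In each cell with two transitions, call the second variable $\xi_i$ \emph{extra},
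and call all other variables \emph{regular}. Let $\xi$ be the extra variable of the
first block. The sample $y_n$ is plus or minus the regular variable of the $n$-th
cell, plus a function of the earlier regular variables and the extra variables. So,
for fixed extra variables, the map from the first $Mq$ regular variables to
$Y_M:=(y_1,\dots,y_{Mq})$ is injective and preserves volume. In particular $Y_M$ and
$(\xi,Y_M)$ have bounded densities with bounded support, and the differential
entropies $\mathsf h$ below are finite. We refer to \cite{ct} for their basic
properties.

Put $a_0=0$, $a_M=\mathsf h(Y_M)$ and $b=\mathsf h(Y_1\mid\xi)$. The pair
$(\xi,Y_1)$ determines the transitions of the first block and is determined by them.
Their number $q+1$ is even, so the remaining transitions form an independent copy of
$x$ delayed by $q$. Given $(\xi,Y_1)$, the vector $(y_{q+1},\dots,y_{Mq})$ is
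therefore a translate of a copy of $Y_{M-1}$. By the chain rule
$\mathsf h(Y_M\mid\xi)=b+a_{M-1}$, so the mutual information is
\[
\mathcal I(\xi;Y_M)=a_M-a_{M-1}-b .
\]
Summing, and using (\ref{vary}) with the Gaussian bound on entropy, we get
\[
\frac1M\sum_{m=1}^M\mathcal I(\xi;Y_m)=\frac{a_M}M-b\le\frac q2\log(2\pi eE)-b .
\]
The sequence $\mathcal I(\xi;Y_M)$ is nondecreasing, so it is bounded by the same
constant.

Let $\varphi_M$ be the density of the law of $(\xi,Y_M)$ with respect to the product
of its marginals. Under the product of the laws of $\xi$ and $y=(y_n)_{n\ge1}$, the
$\varphi_M$ form a martingale, and
$\mathbb E[\varphi_M\log\varphi_M]=\mathcal I(\xi;Y_M)$ is bounded. The martingale
is thus uniformly integrable, and the law of $(\xi,y)$ is absolutely continuous with
respect to that product. It follows that, almost surely, the conditional law of
$\xi$ given $y$ has no atoms. So no measurable function of $y$ equals $\xi$ with
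positive probability. Also, the conditional law of $(t_i)$ given $y$ is almost surely
carried by the signals with samples $y$, and these must form an uncountable set.
\end{proof}

We remark that Theorem \ref{finite.tm} needs signals with infinitely many
transitions. The causal kernel $h(t)=1/(1+t)$ satisfies its hypotheses, and yet it
distinguishes any two signals (\ref{signal}) with $N<\infty$. Indeed, if their
difference $d$ has zero samples, then $\int d(t)(1+z-t)^{-1}dt$ is analytic at
$z=\infty$ and vanishes at $z=nT$ for all large $n$. So all moments of $d$ vanish,
and $d=0$.

\begin{theorem}\label{infinite.tm}
Let $w$ be positive and nonincreasing on $[0,\infty)$, with
$\int_0^\infty w^2=\infty$. There is a causal kernel $h$, with $0<h\le w$ on
$[0,\infty)$, that has the following property. Let $x$ be a jointly measurable
random causal signal with values in $[0,1]$ such that
\begin{equation}\label{cov}
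\Gamma:=\sup_{t\ge0}\int_0^\infty|\operatorname{Cov}(x(t),x(s))|\,ds<\infty .
\end{equation}
Then a measurable decoder, depending only on $h$ and on the mean function of $x$,
recovers $x$ almost surely from its samples.
\end{theorem}

One may take $w(t)=(1+t)^{-1/2}$. Every jittered signal satisfies (\ref{cov}),
however small $\sigma$ is, because $x(t)$ and $x(s)$ are independent when
$|t-s|>2\delta$. The proof starts from the known phenomenon that the zeros of a
random power series of infinite energy violate the Blaschke condition, see
\cite{kahane,nns}. We prove the case that we need.

\begin{proof}
\textbf{Step 1: Many zeros.}
Put $w_k=w(k+1)$. Let the $f_k$ be independent and uniform on $[w_k/4,3w_k/4]$, and
set $F=\sum_{k\ge0}f_kz^k$ and $v(r)^2=\sum_kw_k^2r^{2k}/48$. Then $v(r)\to\infty$
as $r\uparrow1$. For $|z|=r$, the real or the imaginary part of $F(z)$ has variance
at least $v(r)^2/2$, and its law is log-concave. A log-concave density on
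$\mathbb R$ with variance one is bounded by one \cite[Lemma 5.5]{lv}. Hence
$\mathbb P(|F(z)|\le av(r))\le3a$ for all $a>0$, and
$\mathbb E\log^+(v(r)/|F(z)|)\le3$.

By Fatou's lemma, there is a realization of $F$ for which
$\int_0^{2\pi}\log^+(v(r)/|F(re^{i\omega})|)\,d\omega$ stays bounded along a
sequence $r\uparrow1$. Fix it. Then
$\sup_r\int_0^{2\pi}\log|F(re^{i\omega})|\,d\omega=\infty$. Since $F(0)\ne0$,
Jensen's formula shows that the product of the moduli of the zeros of $F$ in the
unit disc diverges to zero. So we can choose disjoint finite sets $Z_j$ of zeros,
$j\ge1$, each closed under conjugation, with
$\prod_{\lambda\in Z_j}|\lambda|\le2^{-j}$. Here and below each zero is counted with
its full multiplicity.

\textbf{Step 2: The kernel.}
If $F(\lambda)=0$, the $k$-th coefficient of $F/(z-\lambda)$ is
$\sum_{l>k}f_l\lambda^{l-k-1}$. This is $O(w_k)$, because $w_k$ is nonincreasing.
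Repeating the argument, we find $\epsilon_j>0$ such that the real power series
$F_j=\epsilon_jF/\prod_{\lambda\in Z_j}(z-\lambda)$ satisfies
$|(F_j)_k|\le2^{-j}w_k/8$ for all $k$. Let $(m_j)$ run through the nonnegative
integers, taking each of them infinitely often. Define
\[
h(k+1-s)=f_k+\sum_{j\ge1}(F_j)_k\,s^{m_j},\qquad k\ge0,\quad 0<s\le1 .
\]
Then $w_k/8\le h\le w_k\le w$ on $[k,k+1)$.

\textbf{Step 3: The decoder.}
After subtracting the known mean, we may assume that $x$ is centered and $|x|\le1$.
Put $\mu_{m,k}=\int_0^1x(k+s)s^mds$ and $X_m=\sum_k\mu_{m,k}z^k$. Then
\[
\sum_{k\ge0}x*h(k+1)\,z^k=FX_0+\sum_{j\ge1}F_jX_{m_j},
\]
with locally uniform convergence in the unit disc. The function $F$ and all $F_i$
with $i\ne j$ vanish on $Z_j$ with full multiplicity, while $F_j$ has no zero in
$Z_j$. So at each $\lambda\in Z_j$ the samples determine the derivatives of
$X_{m_j}$ of all orders less than the multiplicity of $\lambda$.

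Fix $m$ and $k$, and suppose that $\mu_{m,l}$ has been recovered for all $l<k$. Then
the same derivatives of $X(z):=\sum_{l\ge0}\mu_{m,k+l}z^l$ are known on $Z_j$
whenever $m_j=m$. For such $j$ consider the Blaschke product
\[
B_j(z)=\prod_{\lambda\in Z_j}\frac{z-\lambda}{1-\bar\lambda z}=\sum_{l\ge0}b_lz^l .
\]
Its coefficients are real, $\sum_lb_l^2=1$, $|b_0|\le2^{-j}$, and
$1/B_j(z)=B_j(1/z)$. For $\max_{\lambda\in Z_j}|\lambda|<r<1$ we obtain
\[
\frac1{2\pi i}\oint_{|z|=r}X(z)\Big(1-\frac{b_0}{B_j(z)}\Big)\frac{dz}z
=\mu_{m,k}-b_0\sum_{l\ge0}b_l\mu_{m,k+l}.
\]
The integrand is regular at $0$, so the left side is a sum of residues on $Z_j$ and
is known. By (\ref{cov}) and Schur's test,
$\mathbb E(\int xg)^2\le\Gamma\|g\|_2^2$ for real $g\in L^1\cap L^2$. So the last
term has second moment at most $4^{-j}\Gamma$. Therefore the left side converges
almost surely to $\mu_{m,k}$ as $j\to\infty$ with $m_j=m$. By induction on $k$, all
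the moments $\mu_{m,k}$ are recovered almost surely, and they determine $x$.
\end{proof}

\section{Conclusion}

For causal kernels that are positive on $(0,T)$ and have finite energy, the bilevel
causal signals with $R(x)\le R_0$ are distinguished by their samples if and only if
$R_0\le\tau$. This combines \cite[Theorem 1]{ras} with Theorem \ref{finite.tm}.
Without finite energy, the rate of innovation is no longer a lower bound for the
sampling rate. Suitable positive kernels recover jittered signals with known mean
almost surely at every rate. Suitable positive kernels of size $t^{-\beta}$, with
$0<\beta<1/4$, strongly determine all bilevel causal signals with $R(x)<2\tau$, and
for strong determination the constants $2$ and $1/4$ are sharp.

The endpoint $\beta=1/4$ is not settled here. Also, the competing signals in Theorem
\ref{sharp.tm} need not be bilevel. If uniqueness is required only among bilevel
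signals of the same maximal rate, we do not know whether a kernel of size
$t^{-\beta}$ with $1/4\le\beta\le1/2$ can go beyond $\tau$, or whether a bounded
kernel can go beyond $2\tau$.

\end{document}
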